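# SUPERLINEAR CONVERGENCE OF AN EXTRAPOLATED NEWTON-LIKE METHOD WHEN THE GATEAUX DERIVATIVE IS BOUNDED, UNIFORMLY INVERTIBLE AND HEMICONTINUOUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $F(x)+G(x)=0$ in Banach spaces, where the Gateaux derivative $F'$ is bounded and hemicontinuous in the operator norm on a ball about $x_0$. The semilocal theorem of Argyros and Ren requires $F'$ to have small oscillation and gives linear convergence. For a modified method we remove the oscillation conditions and obtain Q-superlinear convergence. We assume that, for some bounded linear operator $C$, the inverses of $F'(x)+C$ are bounded by $\beta$, that $G-C$ has Lipschitz constant $\varepsilon_1$ with $\theta=\beta\varepsilon_1<1$, and that the radius exceeds $\beta\|F(x_0)+G(x_0)\|/(1-\theta)$. Neither Fréchet differentiability nor semismoothness at the solution is needed. The error after $N$ evaluations is at most $(\theta+o(1))^N$, and on $\ell^2$ no deterministic method guarantees a smaller factor. An example shows that the unmodified method can be merely linear for every choice of the points at which the derivative is evaluated.

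2020 *Mathematics Subject Classification.* 65J15, 47J25, 49M15, 46G05.

*Key words and phrases.* Newton-like method, semilocal convergence, superlinear convergence, Gateaux derivative, hemicontinuity, Baire category.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and let $D\subseteq X$ be open and convex. The subject of this paper is the iterative solution of

$$H(x):=F(x)+G(x)=0, \tag{1.1}$$

where $F:D\to Y$ has a Gateaux derivative $F'(x)\in L(X,Y)$ at every point, and $G:D\to Y$ is continuous but need not be differentiable.

Argyros and Ren [1] studied the Newton-like method (NLM)

$$x_{n+1}=x_n-A_n^{-1}H(x_n),\qquad A_n=F'(z_n)+[z_n,z_{n-1};G]. \tag{1.2}$$

Here $[\cdot,\cdot;G]$ is a divided difference, and the *nodes* $z_n$ $(n\ge-1)$ are arbitrary points of a ball with center $x_0$ and radius $r$. They assume that $F'$ is piecewise hemicontinuous, that $\|A_0^{-1}\|\le\alpha$, and that on the ball

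$$\|F'(x)-F'(z_0)\|\le\varepsilon_0,\quad \|F'(x)-F'(y)\|\le\varepsilon,\quad \|[x,y;G]-[u,v;G]\|\le\varepsilon_1. \tag{1.3}$$

Set $\eta=\alpha\|H(x_0)\|$. Their main result [1, Theorem 2.2] says that if

$$0<\gamma:=\frac{\alpha(\varepsilon+\varepsilon_1)}{1-\alpha(\varepsilon_0+\varepsilon_1)}<1,\qquad \frac{\eta}{1-\gamma}<r, \tag{1.4}$$

then (NLM) converges to a locally unique solution $x^*$, with error at most $\gamma^n\eta/(1-\gamma)$.

A closely related theorem for Gateaux-differentiable $F$ and Lipschitz $G$ is due to Vijesh and Subrahmanyam [12]. Semilocal theorems for nonsmooth equations and inclusions were given by Qi and Sun [10], Cibulka et al. [4] and, recently, Roubal [11]. The superlinear results known to us rest on Fréchet differentiability at $x^*$, or on a condition of semismoothness type [3], [10], [11], such as

$$\|F(x)-F(x^*)-F'(x)(x-x^*)\|=o(\|x-x^*\|). \tag{1.5}$$

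Neither follows from the hypotheses of [1]. In another direction, Ekeland [5, Theorem 2] proved solvability for continuous Gateaux-differentiable operators whose derivatives have uniformly bounded right inverses. He needs no oscillation bound, but his proof is variational and gives no Newton-like iteration.

We show that hemicontinuity, which in [1] serves only to justify an integral formula, can replace both the oscillation bounds on $F'$ and condition (1.5). A category argument yields an open cone at $x^*$ on which $F'$ is almost constant. The iterates need not lie in this cone. We therefore evaluate $F$ at two points shifted into it and extrapolate back, in the manner of Richardson.

Fix $C\in L(X,Y)$, for instance $C=[z_0,z_{-1};G]$ or $C=0$, and write $A(z)=F'(z)+C$. Given a point $x$ and a direction $w$, put

$$\tau=\|H(x)\|,\qquad z=x+\tau w,\qquad \widehat F=2F(x+\tau w)-F(x+2\tau w), \tag{1.6}$$

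and compute finitely many of the points

$$y^0=x,\qquad y^{i+1}=y^i-A(z)^{-1}\big(\widehat F+F'(z)(y^i-x)+G(y^i)\big). \tag{1.7}$$

Special cases:

1. If $w=0$, then $y^1$ is a step of (NLM) with node $x$ and with the divided difference frozen at $C$.
2. If $G=0$ and $C=0$, then $y^i=x-F'(z)^{-1}\widehat F$ for all $i\ge1$. For $w=0$ this is Newton's step.

The extrapolated Newton-like method (ENLM) of Section 2 combines (1.6)–(1.7) with an explicit search for $w$ and a damped starting procedure. Suppose that $F'$ is bounded and piecewise hemicontinuous on the ball, that $\|A(x)^{-1}\|\le\beta$ there, and that $G-C$ has Lipschitz constant $\varepsilon_1$. Our results are as follows.

- If $\theta=\beta\varepsilon_1<1$ and $\beta\|H(x_0)\|<(1-\theta)r$, then (ENLM) converges Q-superlinearly. Its error after $N$ evaluations is at most $(\theta+o(1))^N$ (Theorem 2.2).
- These conditions follow from (1.3)–(1.4). In that setting uniqueness is retained, (1.4) is relaxed, and the asymptotic factor per evaluation is $\theta=\alpha\varepsilon_1/(1-\alpha\varepsilon_0)$ (Theorem 3.1).
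- The method has to be modified. There is an equation satisfying all hypotheses of [1], with $G=0$, on which (NLM) is no faster than linear for every sequence of nodes (Example 3.3).
- On $\ell^2$ the factor $\theta$ is optimal among deterministic methods, and it cannot be attained if hemicontinuity is replaced by continuity of $F'$ in the strong operator topology (Theorem 3.4).

The statements about speed are asymptotic. We assume no modulus of hemicontinuity, and we give no bound on the time that the search needs to find good directions.

## 2. Semilocal convergence analysis of (ENLM)

Throughout, $U=U(x_0,r)\subseteq D$ is the open ball with center $x_0$ and radius $r$, and $\overline U$ is its closure.

**Definition 2.1.** The derivative $F'$ *has radial limits* on $U$ if, for all $x\in U$ and $v\in X$, the limit

$$\lim_{t\downarrow0}F'(x+tv)$$

exists in the norm of $L(X,Y)$. It is *hemicontinuous* if this limit always equals $F'(x)$.

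No uniformity in $x$ or $v$ is required. We understand piecewise hemicontinuity as piecewise norm continuity on segments, with one-sided limits at the break points. It thus implies the existence of radial limits.

We shall use the following conditions.

**(H1)** $F'$ has radial limits on $U$.

**(H2)** There are $C\in L(X,Y)$, $\beta>0$ and $\varepsilon_1\ge0$, with $\theta:=\beta\varepsilon_1<1$, such that for all $x,y\in U$ the operator $A(x)=F'(x)+C$ is invertible, $\|A(x)^{-1}\|\le\beta$, and

$$\|G(x)-G(y)-C(x-y)\|\le\varepsilon_1\|x-y\|. \tag{2.1}$$

**(H3)** $F'$ is bounded on $U$.

**(H4)** $\beta\|H(x_0)\|<(1-\theta)r$.

By (H4) we can choose $\Lambda>0$ and $q\in(0,1/3)$ such that

$$\frac{\beta}{1-\theta}<\mu:=(1-3q)\Lambda,\qquad \Lambda\|H(x_0)\|<r. \tag{2.2}$$

Any smaller positive $q$ is then also admissible. By (H2) and (H3), $F$ and $H$ are Lipschitz on $U$. Let $K\ge1/\Lambda$ be a Lipschitz constant of $H$. Put $q_k=2^{-k}q$, and let $i_k$ be the least positive integer with

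$$K\Lambda\theta^{i_k}\le q_k/2. \tag{2.3}$$

Consider the pairs $(t,c)$, where $t\in(0,1]$ is rational and $c=(c_j)_{j\ge0}$ is a finitely supported sequence of rationals. Fix a list $(t_m,c^m)$, $m\ge0$, in which every such pair occurs infinitely often. The list does not depend on the equation or on the spaces. If it begins with $(1,0)$, the undamped and unshifted steps are tried first.

**The damped procedure.** Given $p_0\in U$, do the following for $m=0,1,\dots$. Let

$$z_m=p_0+\sum_{j<m}c^m_jh_j$$

if this point is in $U$, and let $z_m=p_0$ otherwise. Put $h_m=-A(z_m)^{-1}H(p_m)$. Set $p_{m+1}=p_m+t_mh_m$ if this point is in $U$ and

$$\|t_mh_m\|\le\mu\big(\|H(p_m)\|-\|H(p_m+t_mh_m)\|\big). \tag{2.4}$$

Otherwise set $p_{m+1}=p_m$. Test (2.4) is the order relation underlying Ekeland's variational principle; compare the proof of [5, Theorem 2].

**The method (ENLM).** The method keeps an integer *level* $k$ and counters $m_1,m_2,\dots$, all initially zero. Given $x_n$, put $\tau_n=\|H(x_n)\|$ and stop if $\tau_n=0$. Otherwise step $n$ runs as follows.

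**(S1)** If $k=0$, run the damped procedure from $p_0=x_n$ until $\|H(p_m)\|\le q\tau_n$. Put $y=p_m$ and go to (S3).

**(S2)** If $k\ge1$, make a *trial*: with $c=c^{m_k}$, compute $y=y^{i_k}$ from (1.6)–(1.7) for

$$x=x_n,\qquad w=\sum_{j<n}c_j(x_{j+1}-x_j).$$

Reject the trial as soon as one of the points $x+\tau w$, $x+2\tau w$, $y^1,\dots,y^{i_k}$ falls outside $U$. Reject it also unless

$$\|H(y)\|\le q_k\tau_n\quad\text{and}\quad\|y-x_n\|\le(1-3q_k)\Lambda\tau_n. \tag{2.5}$$

After a rejection, increase $m_k$ by one, replace $k$ by $\lfloor k/2\rfloor$, and return to (S1). If the trial is not rejected, go to (S3).

**(S3)** Put $x_{n+1}=y$ and $k_n=k$. Then increase $k$ by one.

A trial at level $k$ uses at most three new values of $F$, one value of $F'$, and $i_k$ new values of $G$. All its linear systems have the same operator $A(z)$. By an *evaluation* we mean the computation of one value of $F$, $F'$ or $G$.

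The main result is the following.

**Theorem 2.2.** *Assume (H1)–(H4), and choose the parameters as above. Then every step of (ENLM) ends after finitely many evaluations, and the iterates remain in $U$. Either the method stops at a solution of (1.1), or $\{x_n\}$ converges to a solution $x^*\in U$ and the following hold.*

*(a) For all $n\ge0$,*

$$\|x_n-x^*\|\le\Lambda\|H(x_n)\|\le\Lambda q^n\|H(x_0)\|. \tag{2.6}$$

*(b) The convergence is Q-superlinear:*

$$\lim_{n\to\infty}\frac{\|x_{n+1}-x^*\|}{\|x_n-x^*\|}=0. \tag{2.7}$$

*The damped procedure is called only finitely often, and the first $n$ steps contain $n+o(n)$ trials.*

*(c) If $\xi_N$ is the latest iterate available after $N$ evaluations, then*

$$\limsup_{N\to\infty}\|\xi_N-x^*\|^{1/N}\le\theta. \tag{2.8}$$

We need four lemmas. The first uses Baire's theorem that a pointwise limit of a sequence of continuous maps from a Baire space into a metric space is continuous outside a meagre set [7, Theorem 48.5].

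**Lemma 2.3.** *Let $W$ be an open ball in a Banach space $E$. Let $\Phi:W\to Y$ be continuous and Gateaux-differentiable, and suppose that each map $t\mapsto\Phi'(v+th)h$ is continuous where it is defined. If $\|\Phi'(v)\|\le\omega$ on a dense subset of $W$, then $\Phi$ has Lipschitz constant $\omega$ on $W$.*

*Proof.* Fix distinct points $p$ and $p+h$ of $W$, and put $g(v)=\Phi'(v)h$. The map $g$ is the pointwise limit of the continuous maps

$$v\mapsto\frac{\Phi(v+s_m(v)h)-\Phi(v)}{s_m(v)},\qquad s_m(v)=\frac{\operatorname{dist}(v,E\setminus W)}{m(1+\|h\|)}.$$

Hence $g$ is continuous at all points outside a meagre set $Z\subseteq W$. By density, $\|g\|\le\omega\|h\|$ on $W\setminus Z$.

The set $\bigcup_{t\in\mathbb Q}(Z-th)$ is meagre in $E$. So there are points $v$ outside it, arbitrarily close to $p$, with $v,v+h\in W$. For such $v$ we have $\|g(v+th)\|\le\omega\|h\|$ for rational $t\in[0,1]$, and by continuity for all $t\in[0,1]$. The mean value inequality gives $\|\Phi(v+h)-\Phi(v)\|\le\omega\|h\|$. Now let $v\to p$. $\square$

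The next lemma is a version, for derivatives with radial limits, of the conical quasi-continuity of linearly continuous maps proved by Banakh and Maslyuchenko [2, Theorem 1.3].

**Lemma 2.4.** *Let $F$ be continuous on $U$ and satisfy (H1). Let $x\in U$, let $E\ne\{0\}$ be a closed subspace of $X$, and let $\omega>0$. Then there are an open ball $W$ of $E$ and $s_0>0$ such that, for $v\in W$ and $0<t\le s_0$, we have $x+tv\in U$ and*

$$\|(F'(x+tv)-F'(x))h\|\le\omega\|h\|\qquad(h\in E). \tag{2.9}$$

*Proof.* For $u\in U$ and $h\in X$, the derivative of $t\mapsto F(u+th)$ has one-sided limits everywhere, by (H1). By the mean value inequality these limits equal the derivative at the point. Thus $t\mapsto F'(u+th)h$ is continuous.

Let $W_0$ be the open unit ball of $E$. For all integers $m$ so large that $x+m^{-1}W_0\subseteq U$, put

$$E_m=\{v\in W_0:\ \|F'(x+tv)-F'(x+sv)\|\le\omega\ \text{ for all } s,t\in(0,1/m]\}.$$

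By (H1) these sets cover $W_0$. By the Baire category theorem, some $E_m$ is dense in an open ball $W\subseteq W_0$. Put $s_0=1/m$ and

$$F_t(v)=\frac{F(x+tv)-F(x)}{t}\qquad(v\in W).$$

For $s,t\in(0,s_0]$, the derivative of $F_t-F_s$ at $v$ is the restriction of $F'(x+tv)-F'(x+sv)$ to $E$. By Lemma 2.3, $F_t-F_s$ has Lipschitz constant $\omega$ on $W$. Letting $s\downarrow0$, we see that the same is true of $v\mapsto F_t(v)-F'(x)v$. Differentiating this map in the direction $h$ gives (2.9). $\square$

The following estimate takes the place of (1.5).

**Lemma 2.5.** *Let $F$ and $E$ be as in Lemma 2.4. Let $x^*\in U$, let $E_0$ be a dense $\mathbb Q$-linear subspace of $E$, and let $\omega,\Lambda>0$. Then there are $w\in E_0$ and $s_1>0$ with the following property. If $0<t\le s_1$, $e\in E$, $\|e\|\le\Lambda t$ and $x=x^*+e$, then $x+tw$ and $x+2tw$ lie in $U$, and*

$$\|2F(x+tw)-F(x+2tw)-F(x^*)-F'(x+tw)e\|\le\omega t. \tag{2.10}$$

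*Proof.* Apply Lemma 2.4 at $x^*$ with $\omega'=\omega/(5\Lambda)$, obtaining $W$ and $s_0$. Choose $v\in W\cap E_0$. Then choose a positive integer $M$ so large that $W$ contains the closed ball of $E$ with center $v$ and radius $\Lambda/M$. Put $w=Mv$.

Let $2Mt\le s_0$. For $j\in\{1,2\}$ and $s\in[0,1]$ we have

$$jtw+se=jMt\Big(v+\frac{se}{jMt}\Big)\in jMt\,W. \tag{2.11}$$

Put $R(h)=F(x^*+h)-F(x^*)-F'(x^*)h$. By (2.9), (2.11) and the mean value inequality,

$$\|R(jtw+e)-R(jtw)\|\le\omega'\|e\|\quad(j=1,2),$$

and also

$$\|(F'(x^*)-F'(x+tw))e\|\le\omega'\|e\|.$$

The vector in (2.10) equals

$$\begin{aligned}&\big[2R(tw)-R(2tw)\big]+2\big[R(tw+e)-R(tw)\big]\\&\qquad-\big[R(2tw+e)-R(2tw)\big]+\big(F'(x^*)-F'(x+tw)\big)e.\end{aligned}$$

The norms of the last three terms add up to at most $4\omega'\Lambda t=4\omega t/5$. The first term does not depend on $e$. It is $o(t)$, because $w$ is fixed and $F$ is Gateaux-differentiable at $x^*$. So its norm is at most $\omega t/5$ for small $t$. $\square$

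**Lemma 2.6.** *Assume (H1)–(H3), and let $\mu>\beta/(1-\theta)$. If $\|p_0-x_0\|+\mu\|H(p_0)\|<r$, then the damped procedure satisfies*

$$\|p_m-p_0\|\le\mu\|H(p_0)\|\quad(m\ge0),\qquad H(p_m)\to0.$$

*Proof.* Whether or not a step is taken,

$$\|p_{m+1}-p_m\|\le\mu\big(\|H(p_m)\|-\|H(p_{m+1})\|\big).$$

Summation gives the first assertion, and shows that $\{p_m\}$ converges to a point $p\in U$ with $\|H(p)\|\le\|H(p_0)\|$.

Suppose that $H(p)\ne0$. Let $E$ be the closed linear span of all the $h_m$. Then $E\neq\{0\}$ and $p+E=p_0+E$. Choose $\omega>0$ with

$$\mu(1-\theta-\beta\omega)>\beta. \tag{2.12}$$

By Lemma 2.4 there is a nonempty relatively open subset of $p_0+E$, contained in $U$, whose points $z$ satisfy

$$\|(F'(z)-F'(p))h\|\le\omega\|h\|\qquad(h\in E).$$

Choose such a point of the form $z=p_0+\sum_jc_jh_j$, with $c$ rational and finitely supported. For all large $m$ with $c^m=c$ we have $z_m=z$. Along these indices,

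$$h_m\to h:=-A(z)^{-1}H(p).$$

Therefore $h\in E$ and $0<\|h\|\le\beta\|H(p)\|$.

As $t\downarrow0$,

$$H(p+th)=(1-t)H(p)+t(F'(p)-F'(z))h+\big[G(p+th)-G(p)-tCh\big]+o(t).$$

Consequently,

$$\|H(p)\|-\|H(p+th)\|\ge t(1-\theta-\beta\omega)\|H(p)\|-o(t).$$

By (2.12) there is a rational $t\in(0,1]$ such that $p+th\in U$ and

$$\|th\|<\mu\big(\|H(p)\|-\|H(p+th)\|\big).$$

This inequality is strict and $H$ is continuous. Hence the step is taken for all large $m$ with $(t_m,c^m)=(t,c)$. There are infinitely many such $m$, and along them $\|p_{m+1}-p_m\|\to t\|h\|>0$. This contradicts the convergence of $\{p_m\}$. $\square$

*Proof of Theorem 2.2.* **Existence of $x^*$.** We show by induction that $x_n$ is defined, unless the method has stopped, and that

$$\|x_n-x_0\|+\Lambda\tau_n\le\Lambda\tau_0<r. \tag{2.13}$$

For $n=0$ this is (2.2). Assume (2.13) and $\tau_n>0$. Each rejection lowers the level, so step $n$ contains finitely many trials. If level zero is reached, Lemma 2.6 shows that (S1) terminates, and that its output satisfies (2.5) with $k=0$.

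In every case, then, $y=x_{n+1}$ satisfies (2.5) with $k=k_n$. Hence

$$\tau_{n+1}\le q_{k_n}\tau_n,\qquad \|x_{n+1}-x_n\|+\Lambda\tau_{n+1}\le(1-2q_{k_n})\Lambda\tau_n. \tag{2.14}$$

This gives (2.13) for $n+1$.

Assume from now on that the method does not stop. By (2.14), $\tau_n\le q^n\tau_0$ and $\|x_{n+1}-x_n\|\le\Lambda(\tau_n-\tau_{n+1})$. So $\{x_n\}$ converges to a point $x^*$ with $\|x_n-x^*\|\le\Lambda\tau_n$. In particular $x^*\in U$, and $H(x^*)=0$ by continuity. This proves (a). Combining $\|x_{n+1}-x^*\|\le\Lambda\tau_{n+1}$ with (2.14), we also obtain

$$\|x_n-x^*\|\le(1-2q_{k_n})\Lambda\tau_n. \tag{2.15}$$

**Each level has finitely many rejections.** Fix $k\ge1$. Let $E_0$ be the set of finite rational combinations of the vectors $x_{j+1}-x_j$, $j\ge0$, and let $E$ be its closure. Then $E$ is a nonzero closed subspace, and $x_n-x^*\in E$ for every $n$. Apply Lemma 2.5 with $\omega=q_k/(2K\Lambda)$, and write the resulting direction as

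$$w=\sum_jc_j(x_{j+1}-x_j),$$

with $c$ rational and finitely supported.

Suppose that there are infinitely many rejections at level $k$. Then the counter $m_k$ passes through every nonnegative integer. So there are infinitely many steps $n$ in which a trial at level $k$ with coefficient sequence $c$ is rejected. Consider such an $n$, so large that the trial uses the direction $w$ and that $\tau_n\le s_1$.

Step $n$ ends at a level $k_n\le k-1$. Hence (2.15) gives

$$\|x_n-x^*\|\le(1-4q_k)\Lambda\tau_n. \tag{2.16}$$

By Lemma 2.5 with $t=\tau_n$, the two shifted points of the trial lie in $U$. As long as $y^i\in U$, formula (1.7) and the equality $F(x^*)+G(x^*)=0$ give

$$\begin{aligned}A(z)(y^{i+1}-x^*)={}&-\big[\widehat F-F(x^*)-F'(z)(x_n-x^*)\big]\\&-\big[G(y^i)-G(x^*)-C(y^i-x^*)\big].\end{aligned}$$

By (2.10) and (H2),

$$\|y^{i+1}-x^*\|\le\theta\|y^i-x^*\|+\beta\omega\tau_n.$$

Since $\beta/(1-\theta)<\Lambda$, induction yields

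$$\|y^i-x^*\|\le(\theta^i+\omega)\Lambda\tau_n.$$

For large $n$ this bound keeps all the $y^i$ in $U$. By (2.3), the point $y=y^{i_k}$ satisfies

$$\|y-x^*\|\le q_k\tau_n/K\le q_k\Lambda\tau_n.$$

Thus $\|H(y)\|\le q_k\tau_n$, and (2.16) gives $\|y-x_n\|\le(1-3q_k)\Lambda\tau_n$. The trial is therefore accepted, which is a contradiction.

**Superlinear convergence.** Let $J\ge1$. From some step on there are no rejections at levels below $2J$. After that, every rejection leaves the level at least $J$, and every completed step raises it by one. So the level is eventually always at least $J$. Hence $k_n\to\infty$, and the damped procedure is called only finitely often. Moreover,

$$\|x_{n+1}-x^*\|\le\Lambda q_{k_n}\tau_n\le K\Lambda q_{k_n}\|x_n-x^*\|,$$

which proves (2.7).

Let $\ell_1,\ell_2,\dots$ be the levels of the successive rejected trials, and let $b_n$ be the number of rejections in steps $0,\dots,n-1$. The level after these steps is $n-\sum_{j\le b_n}\lceil\ell_j/2\rceil$, and it is nonnegative. Therefore

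$$\sum_{j\le b_n}\ell_j\le2n. \tag{2.17}$$

Either there are finitely many rejections, or $\ell_j\to\infty$. In both cases $b_n=o(n)$. This completes the proof of (b).

**The number of evaluations.** Fix $\sigma\in(\theta,1)$, and define $\nu>0$ by $\sigma^\nu=1/2$. By (2.3), $i_k\le\nu k+O(1)$. Put $S_n=k_0+\dots+k_{n-1}$, so that $S_n/n\to\infty$.

All calls of the damped procedure together use finitely many evaluations, and a trial at level $k$ uses at most $i_k+4$. By (2.17) and $k_n\le n$, the number of evaluations in steps $0,\dots,n$ is at most

$$\nu S_n+O(n)=(1+o(1))\nu S_n.$$

If $\xi_N=x_n$, then $N$ does not exceed this number, and $n\to\infty$ as $N\to\infty$. By (2.14),

$$\|\xi_N-x^*\|\le\Lambda\tau_02^{-S_n}=\Lambda\tau_0\sigma^{\nu S_n}\le\Lambda\tau_0\sigma^{(1-o(1))N}.$$

Taking $N$th roots and then letting $\sigma\downarrow\theta$, we obtain (2.8). $\square$

**Remark 2.7.** By Lemma 2.4 with $E=X$, every nonempty open subset of $U$ contains a ball on which the oscillation of $F'$ is at most $2\omega$. Thus, for continuous $F$, condition (H1) forces $F'$ to be norm continuous, and $F$ to be Fréchet-differentiable, on a dense $G_\delta$ set.

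In particular, Lemmas 3.1 and 3.2 of [1] cannot both hold, since together they describe a nowhere Fréchet-differentiable Lipschitz operator with a hemicontinuous derivative. We use neither of them. The solution may still lie outside the $G_\delta$ set, as in Example 3.3 below, and Theorem 2.2 covers that case.

## 3. Applications

We first apply Theorem 2.2 in the setting of [1]. Theorem 2.2 itself makes no uniqueness claim. Here uniqueness follows from the classical contraction argument, and the damped procedure can be replaced by a fixed number of steps of the modified Newton method.

**Theorem 3.1.** *Assume $\overline U\subseteq D$ and (H1). Let $P,C\in L(X,Y)$ be such that $A_0=P+C$ is invertible, $\|A_0^{-1}\|\le\alpha$, condition (2.1) holds on $U$, and*

$$\|F'(x)-P\|\le\varepsilon_0\qquad(x\in U).$$

*With $\eta=\alpha\|H(x_0)\|$, suppose that*

$$\rho:=\alpha(\varepsilon_0+\varepsilon_1)<1,\qquad\frac{\eta}{1-\rho}<r. \tag{3.1}$$

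*Then Theorem 2.2 applies with*

$$\beta=\frac{\alpha}{1-\alpha\varepsilon_0},\qquad\theta=\frac{\alpha\varepsilon_1}{1-\alpha\varepsilon_0}. \tag{3.2}$$

*The solution $x^*$ is unique in $\overline U$, and*

$$\|x_n-x^*\|\le\frac{q^n}{1-\rho}\,\eta.$$

*All conclusions remain true if the damped procedure in (S1) is replaced by $j$ steps of $p_{m+1}=p_m-A_0^{-1}H(p_m)$, where $j\ge1$ and $\rho^j\le q$.*

*Proof.* The Banach lemma gives $\|A(x)^{-1}\|\le\beta$ on $U$. Also $\theta<1$ and $\beta/(1-\theta)=\alpha/(1-\rho)$. So (H2)–(H4) hold.

By the mean value inequality, for $x,y\in U$,

$$\|H(x)-H(y)-A_0(x-y)\|\le(\varepsilon_0+\varepsilon_1)\|x-y\|. \tag{3.3}$$

Hence

$$(1-\rho)\|x-x^*\|\le\alpha\|H(x)\|\qquad(x\in U).$$

This gives the error bound. Since $H$ is continuous on every segment in $D$, the inequality extends to $x\in\overline U$ along the segment from $x^*$ to $x$. Uniqueness follows.

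Finally, start the modified Newton method at $p_0=x_n$. By (3.3), (2.13) and induction, its points lie in $U$ and satisfy

$$\|H(p_m)\|\le\rho^m\tau_n,\qquad\|p_m-x_n\|\le\frac{\alpha\tau_n}{1-\rho}\le\mu\tau_n.$$

Thus $y=p_j$ satisfies (2.5) with $k=0$. The proof of Theorem 2.2 uses nothing else about the output of (S1). $\square$

**Remark 3.2.** Suppose that (1.3)–(1.4) hold. Take $P=F'(z_0)$ and $C=[z_0,z_{-1};G]$. Then (2.1) follows from $G(x)-G(y)=[x,y;G](x-y)$. Since $z_0\in U$, we may replace $\varepsilon_0$ by $\min\{\varepsilon_0,\varepsilon\}$. We obtain

$$\theta\le\rho\le\alpha(\varepsilon+\varepsilon_1)\le\gamma,$$

so (3.1) holds. Thus Theorem 3.1 applies to every equation covered by [1, Theorem 2.2]. With $C=0$, it applies in the same way to those covered by [1, Theorem 3.3].

For example, let $\alpha\varepsilon_0=0.2$, $\alpha\varepsilon=0.4$ and $\alpha\varepsilon_1=0.1$. The factor of [1] is $\gamma=5/7$, that of the modified Newton method is $\rho=3/10$, and $\theta=1/8$.

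The next example shows that no choice of nodes, not even one made with knowledge of $x^*$, gives (2.7) for (NLM) in general.

**Example 3.3.** Let $X=Y$ be the Hilbert space of square summable sequences of vectors in $\mathbb R^2$, indexed by $n\ge0$. Let $\pi_nx\in\mathbb R^2$ be the $n$th block of $x$. Let $Q_n$ be the orthogonal projection onto the blocks $0,\dots,n-1$, with $Q_0=0$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put $g(s)=(\chi(2s),\chi(s))$. Then $g(0)=g'(0)=g'(1)=0$ and $g(1)=(1,1)$. Moreover,

$$\text{for every } s,\ \text{at least one component of } g'(s) \text{ is zero.} \tag{3.4}$$

For $0<\delta<1$ define

$$s_n(x)=\chi\big(\delta^{-2n}|\pi_nx|^2\big)\,\chi\big(1-\delta^{-2n}\|Q_nx\|^2\big).$$

Define $B:X\to X$ by

$$\pi_0B(x)=0,\qquad\pi_{n+1}B(x)=\delta^{n+1}g(s_n(x)).$$

Let $F=I-B$ and $G=0$, and let $x_0$ have the single nonzero block $\pi_0x_0=(1,0)$.

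**The hypotheses hold.** The map $\pi_{n+1}B$ and its derivative vanish outside

$$V_n=\{x:\ |\pi_nx|^2>\delta^{2n}/2>\|Q_nx\|^2\}.$$

These sets are pairwise disjoint, because $x\in V_m$ with $m>n$ implies $|\pi_nx|^2<\delta^{2m}/2$. If $x\ne0$, then $\|Q_ny\|\ge\|x\|/2$ for all $y$ near $x$ and all large $n$. So a neighborhood of $x$ meets only finitely many $V_n$, and $B$ is smooth on $X\setminus\{0\}$.

The derivative of $s_n$ is bounded by a constant times $\delta^{-n}$. By disjointness, $\|B'(x)\|\le c\delta$ for $x\ne0$, where $c$ depends only on $\chi$.

Fix $v\ne0$. If $tv\in V_n$, then $|\pi_nv|>\|Q_nv\|$, which is possible for only finitely many $n$. Each $V_n$ has positive distance from $0$. Hence $B(tv)=0$ and $B'(tv)=0$ for all small $t\neq0$. Thus $B$ has Gateaux derivative $0$ at the origin, and $F'$ is hemicontinuous on $X$.

For small $\delta$, conditions (1.3)–(1.4) hold with

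$$\alpha=(1-c\delta)^{-1},\quad\varepsilon_0=\varepsilon=2c\delta,\quad\varepsilon_1=0,\quad\eta\le\alpha(1+2\delta),\quad r=2.$$

The solution is $x^*=0$. Let $v_n$ have the single nonzero block $\pi_nv_n=(\delta^n,0)$. Then $F'(v_n)=I$ and $\|B(v_n)\|=\sqrt2\,\delta\|v_n\|$. So $F$ is not Fréchet-differentiable at $x^*$, and (1.5) fails.

**(NLM) is no faster than linear.** We claim that for arbitrary nodes $z_n\in X$ the iterates (1.2), with $A_n=F'(z_n)$, satisfy

$$Q_nx_n=0,\qquad|\pi_nx_n|\ge\delta^n. \tag{3.5}$$

This is clear for $n=0$. Assume it for $n$. Then $s_n(x_n)=1$, so $B(x_n)$ has the single nonzero block $\delta^{n+1}(1,1)$, in position $n+1$. By (1.2),

$$x_{n+1}=B(x_n)+B'(z_n)(x_{n+1}-x_n).$$

Block $j$ of $B'(z_n)h$ depends only on $Q_jh$. Induction on $j$ therefore gives $\pi_jx_{n+1}=0$ for $j\le n$. For some real $\lambda$ we also have

$$\pi_{n+1}x_{n+1}=\delta^{n+1}\big((1,1)+\lambda g'(s_n(z_n))\big).$$

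By (3.4), one component of this vector equals $\delta^{n+1}$. This proves (3.5).

Thus every run of (NLM) has $\|x_n-x^*\|\ge\delta^n$. On the same equation, (ENLM) converges Q-superlinearly, and $\|\xi_N-x^*\|^{1/N}\to0$, by Theorem 3.1.

We finally compare (ENLM) with all deterministic methods. Let $a>0$, $b\ge0$ and $a+b<1$. Denote by $\mathcal P(a,b)$ the class of pairs $F,G:\ell^2\to\ell^2$ such that $F$ is Gateaux-differentiable and, for all $x,y$,

$$F'(0)=I,\quad\|F'(x)-F'(y)\|\le a,\quad\|G(x)-G(y)\|\le b\|x-y\|,\quad\|H(0)\|=1.$$

Each such equation has a unique solution, since $I-H$ is a contraction. If $F'$ has radial limits, Theorem 3.1 applies with $x_0=0$, $P=I$, $C=0$ and $\theta=b/(1-a)$.

A *deterministic method* produces points $p_N$ and approximations $\xi_N$, $N\ge0$, which depend only on the values $F(p_j)$, $F'(p_j)$, $G(p_j)$ for $j<N$. The proof below uses the resisting oracle technique of Nemirovsky and Yudin [8]. It was applied to contractions by Park and Ryu [9], and to methods using derivatives by Jang and Ryu [6]. We arrange it so that one equation serves for all $N$.

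**Theorem 3.4.** *For every deterministic method the following hold.*

*(i) If $0<\sigma<b/(1-a)$, there is a problem in $\mathcal P(a,b)$, with $F$ of class $C^\infty$, such that $\|\xi_N-x^*\|\ge\sigma^{N+1}$ for all $N$.*

*(ii) If $\lambda_j\in(0,a)$ and $\lambda_j\to0$, there is a problem in $\mathcal P(a,0)$, with $G=0$ and $F$ of class $C^1$, such that $\|\xi_N-x^*\|\ge\lambda_0\lambda_1\cdots\lambda_N$ for all $N$.*

*(iii) If $b<\sigma<a+b$, there is a problem in $\mathcal P(a,b)$, with $x\mapsto F'(x)h$ continuous for every $h$, such that $\|\xi_N-x^*\|\ge\sigma^{N+1}$ for all $N$.*

*Proof.* Let $\{u_j\}_{j\ge0}$ be an orthonormal sequence, to be chosen later. Put

$$Sx=\sum_{j\ge0}\langle x,u_j\rangle u_{j+1},\qquad G=-bS,$$

where $b=0$ in case (ii).

**The operator in case (i).** For $\delta>0$ put

$$\phi(x)=(1+\|x\|^2/\delta^2)^{-1/2},\qquad F(x)=(1-a+a\phi(x))x-u_0.$$

The derivative of $x\mapsto\phi(x)x$ is self-adjoint. It acts as $\phi(x)^3$ on $\mathbb Rx$ and as $\phi(x)$ on the orthogonal complement. Hence $F'(0)=I$ and $(1-a)I\le F'(x)\le I$, and the problem belongs to $\mathcal P(a,b)$.

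Put $\kappa=1-a+a\phi(x^*)\le1$. The equation reads $\kappa x^*=u_0+bSx^*$, so

$$\langle x^*,u_j\rangle=b^j\kappa^{-j-1}.$$

In particular $\|x^*\|\ge1$, and thus $\kappa\le1-a+a\delta$. Choose $\delta$ with $b/(1-a+a\delta)\ge\sigma$. Then $\langle x^*,u_j\rangle\ge\sigma^j$.

**The operator in cases (ii) and (iii).** In case (iii) put $\lambda_j=\sigma-b$. In both cases $\lambda=\max_j\lambda_j<a$. Choose $\psi\in C^1(\mathbb R)$ with

$$\psi(0)=\psi'(0)=0,\qquad\psi(1)=1,\qquad0\le\psi'\le a/\lambda.$$

Let $d_0=1$ and $d_{j+1}=(b+\lambda_j)d_j$, and define

$$F(x)=x-u_0-\sum_{j\ge0}\lambda_jd_j\,\psi\big(\langle x,u_j\rangle/d_j\big)\,u_{j+1}.$$

By dominated convergence, $F$ is Gateaux-differentiable, with

$$F'(x)h=h-\sum_{j\ge0}\lambda_j\psi'\big(\langle x,u_j\rangle/d_j\big)\langle h,u_j\rangle u_{j+1},$$

and $F'(x)h$ is continuous in $x$. The coefficients $\lambda_j\psi'$ lie in $[0,a]$, so the problem belongs to $\mathcal P(a,b)$. In case (ii) the series for $F'(x)$ converges in the operator norm, uniformly in $x$, so $F$ is of class $C^1$. Substitution shows that $x^*=\sum_jd_ju_j$.

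**Choice of the $u_j$.** In all three cases, if $p$ is orthogonal to $u_j$ for every $j>N$, then $F(p)$, $F'(p)$ and $G(p)$ depend only on $p$ and $u_0,\dots,u_{N+1}$.

Take any unit vector $u_0$. Suppose that $u_0,\dots,u_N$ and the values at $p_0,\dots,p_{N-1}$ have been fixed. The method then determines $p_N$ and $\xi_N$. Choose a unit vector $u_{N+1}$ orthogonal to

$$u_0,\dots,u_N,\quad p_0,\dots,p_N,\quad\xi_N.$$

All later $u_j$ will also be orthogonal to $p_N$, so the values at $p_N$ are now fixed. The recursion thus defines a single problem on which the method produces exactly these points. For every $N$,

$$\|\xi_N-x^*\|\ge|\langle x^*,u_{N+1}\rangle|,$$

which gives (i), (ii) and (iii). $\square$

**Remark 3.5.** Part (i) shows that the factor $\theta$ in (2.8) and (3.2) cannot be lowered. Part (ii) shows that for $G=0$, where $\theta=0$, the convergence of $\|\xi_N-x^*\|^{1/N}$ to zero can be arbitrarily slow. Part (iii) shows that if (H1) is replaced by continuity in the strong operator topology, no deterministic method improves on the factor $a+b$ of the modified Newton method. Thus on $\mathcal P(a,b)$ hemicontinuity lowers the best asymptotic factor from exactly $a+b$ to exactly $b/(1-a)$.

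The problems in the proof also satisfy the divided difference condition in (1.3). Take $[x,y;G]=-bS\Pi_{x-y}$, where $\Pi_v$ is the orthogonal projection onto $\mathbb Rv$. Two orthogonal projections differ by at most $1$ in norm, so the condition holds with $\varepsilon_1=b$. These divided differences are determined by $x$, $y$, $G(x)$ and $G(y)$, so access to them at evaluated points does not affect the lower bounds.
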